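\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\softO}{\tilde{O}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\algobox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\linewidth}
  #1\end{minipage}}\end{center}}

\title{Popov Forms of Rectangular Polynomial Matrices\\
  via a Gcd of the Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neiger, Rosenkilde and Solomatov proved that the Popov form of an $m\times n$
univariate polynomial matrix of degree at most $d$, with $m\le n$, can be
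computed deterministically in $\softO(m^{\omega-1}nd)$ field operations. We
give a short proof, valid for every field and every rank. Besides standard fast
arithmetic, it relies on two earlier algorithms: one for the Popov form of a
nonsingular matrix, and one for a gcd of two square matrices. The main
observation is that once the reversal of a matrix of full row rank is divided
by its greatest left divisor, the constant term of the quotient locates the
pivots. We also shorten the proof of their cost bound for the Hermite form of a
matrix of full row rank.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\K$ be a field. The rows of a matrix $M\in\K[x]^{m\times n}$ generate a
$\K[x]$-module, and two canonical bases of this module are in common use. One
is the Popov form, whose degrees are as small as possible; the other is the
Hermite form, which has an echelon shape. This paper gives a simple proof that
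the Popov form can be computed deterministically at about the cost of a
polynomial matrix product.

We count operations in $\K$, and $\softO(\cdot)$ hides logarithmic factors. We
write $\omega\in[2,3]$ for a feasible exponent of matrix multiplication over
$\K$. A degree bound $d$ is always a positive integer.

The case of a nonsingular $m\times m$ matrix is well understood. Giorgi,
Jeannerod and Villard \cite{GJV03} used randomization to compute a reduced
form, that is, a basis with minimal row degrees, in $\softO(m^\omega d)$
operations. The same cost was later reached deterministically for reduced forms
\cite{GSSV12}, and then for Popov forms \cite{SS11}, Hermite forms \cite{LNZ17}
and shifted Popov forms \cite{NV17}.

When $m<n$, only some columns of the Popov form carry a pivot, and one does not
know beforehand which ones. The iterative algorithm of Mulders and Storjohann
\cite{MS03} accepts any shape, at a cost quadratic in $d$. For matrices of full
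row rank, Sarkar \cite{Sar11} obtained the cost $\softO(m^{\omega-1}nd)$ by a
random compression to a square matrix. Zhou's thesis \cite{Zhou12} lists
deterministic reduced and Popov forms, in any dimension and rank, among the
applications of column bases. As we recall it, that route factors out of $M$ a
reduced basis of its \emph{saturation} (the module of all polynomial vectors in
the $\K(x)$-span of its rows) and ends with a separate normalization; we make
no claim about its cost for wide matrices.

The closest earlier work is that of Neiger, Rosenkilde and Solomatov
\cite{NRS18}. Our main contribution is a new proof of their Theorem~1.1.

\begin{theorem}
\label{thm:popov}
Let $m\le n$. The Popov form of a matrix $M\in\K[x]^{m\times n}$ of degree at
most $d$ and of any rank can be computed deterministically in
$\softO(m^{\omega-1}nd)$ operations in $\K$.
\end{theorem}

The proof in \cite{NRS18} finds the pivot columns from a weak Popov basis of
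the saturation. It obtains this basis from a minimal kernel basis \cite{ZLS12},
followed by a Popov approximant basis at a non-uniform order \cite{JNSV16}.
This is too costly when $n\gg m$, so a further argument shows that columns may
be discarded block by block. The Popov form is then recovered through a
unimodular transformation, and rank deficiency is handled by a preliminary row
basis computation.

We work with the reversal of $M$ instead. Suppose that $M$ has full row rank
and put $y=1/x$, so that $y^dM$ is a matrix over $\K[y]$. Write
\[
  y^d M = C\,S ,
\]
where the columns of $C$ are a basis of the $\K[y]$-module generated by the
columns of $y^dM$. Then $S$ has a right inverse over $\K[y]$, so its constant
term has full rank. Since $y=0$ is the point $x=\infty$, this constant term
plays the role of the leading matrix of a reduced form, although no rectangular
matrix has been reduced. Gaussian elimination on it gives the pivot columns
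$\pi$, and the Popov form of $M$ is
\[
  Q\,S_{*,\pi}^{-1}\,S,
  \qquad\text{where $Q$ is the Popov form of $M_{*,\pi}$}.
\]
This formula is checked directly against the definition
(Section~\ref{sec:frame}), and it is evaluated by two power series divisions
and one product (Sections~\ref{sec:compute} and~\ref{sec:popov}).

The argument involves no kernel, approximant or shift, and no relation between
the pivots of $M$ and those of its column blocks. Beyond standard arithmetic it
calls two algorithms, both for tasks that \cite{NRS18} also takes as given: the
Popov form of a nonsingular matrix, and the column basis algorithm of Zhou and
Labahn \cite{ZL13}. These do use kernel and approximant bases internally, and
we claim no practical speed-up. However, we call the second one only on
$m\times 2m$ matrices, where it computes a gcd of two square matrices, and we
ask for no reducedness or pivot information in its output.

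Several ingredients are borrowed. Extracting a greatest left divisor to leave a
right invertible quotient is classical \cite[Sec.~6.3]{Kai80}. Zhou and Labahn
use the constant term of such a quotient to compute determinants \cite{ZL14b},
and they use reversals for unimodular completion \cite{ZL14a}. Reading pivots
from an echelon form of a leading matrix is also known \cite{SS11,NP21}. The
plan of first finding $\pi$ and then normalizing $M_{*,\pi}$ is that of
\cite{NRS18}. What we add is that a column basis of the reversal yields both
$\pi$ and the map which restores the other columns.

For completeness we also reprove Theorem~1.2 of \cite{NRS18}. As in that paper,
the pivot columns of the Hermite form come from a known rank profile algorithm.
The rest needs only Cramer's rule and the nonsingular case
(Section~\ref{sec:hermite}).

\begin{theorem}
\label{thm:hermite}
Let $M\in\K[x]^{m\times n}$ have rank $m<n$. Let $\delta=1+\min(\rho,\gamma)$,
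where $\rho$ is the sum of the degrees of the rows of $M$ and $\gamma$ is the
sum of the degrees of its nonzero columns. The Hermite form of $M$ can be
computed deterministically in $\softO(m^{\omega-1}n\delta)$ operations in $\K$.
\end{theorem}

We do not revisit the two other topics of \cite{NRS18}, namely a Las Vegas
completion algorithm and arbitrary shifts with known pivot columns.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notation}

For increasing tuples of indices $I$ and $J$, we write $M_{I,*}$ for the rows
of $M$ indexed by $I$, and $M_{*,J}$ for its columns indexed by $J$. The
identity matrix is $\mathrm{Id}$. The \emph{column rank profile} of a matrix
lists the indices of the columns which are not in the span of the columns on
their left; for polynomial matrices, rank and span are over $\K(x)$.

The degree of a rational function $f/g$ is $\deg f-\deg g$, with
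$\deg 0=-\infty$. The degree of a vector or matrix is the largest degree of its
entries. Throughout, $y$ is the element $1/x$ of $\K(x)$. A rational function
has degree at most $-k$ exactly when its expansion in $y$ lies in $y^k\K[[y]]$.
Degrees refer to $x$ unless we say otherwise. To run an algorithm ``over
$\K[y]$'' is to run it with $y$ as the variable.

\subsection{Bases, pivots, and Popov forms}

The \emph{row space} of $M\in\K[x]^{m\times n}$ is the set of $\K[x]$-linear
combinations of its rows. If $M$ has rank $r$, a \emph{row basis} of $M$ is an
$r\times n$ matrix with the same row space. \emph{Column bases} are defined by
transposition. Thus a column basis $C$ of $M$ has $r$ columns, and $M=CS$ and
$C=MV$ for some polynomial matrices $S$ and $V$.

The \emph{pivot} of a nonzero row is the rightmost of its entries of largest
degree. A polynomial matrix without zero rows is in \emph{Popov form} if
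\begin{itemize}
  \item the column indices of the pivots increase strictly from row to row, and
  \item each pivot is monic, and its degree exceeds that of every other entry
    of its column.
\end{itemize}
Every polynomial matrix $M$ has exactly one row basis in Popov form, called the
Popov form of $M$, and this basis has degree at most $\deg M$
\cite{Kai80,BLV06}. In a square matrix in Popov form, the pivots are the
diagonal entries.

\subsection{Computational tools}
\label{sec:tools}

Let $r\le n$, and let $A\in\K[x]^{r\times r}$ and $B\in\K[x]^{r\times n}$ have
degree in $O(d)$. By \emph{standard arithmetic} we mean the following tasks,
each of which costs $\softO(r^{\omega-1}nd)$ operations:
\begin{itemize}
  \item the product $AB$, by $\lceil n/r\rceil$ square products \cite{CK91};
  \item the expansion $A^{-1}B \bmod x^{d+1}$ when $A(0)$ is invertible, by
    Newton iteration;
  \item the column rank profile of a matrix in $\K^{r\times n}$, by fast
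    Gaussian elimination \cite[Chap.~2]{Sto00}.
\end{itemize}

The proof of Theorem~\ref{thm:popov} uses two further results.

\begin{theorem}[{\cite{GSSV12,SS11}; see also \cite[Thm.~1.3]{NV17}}]
\label{thm:square}
The Popov form of a nonsingular matrix in $\K[x]^{m\times m}$ of degree at most
$d$ can be computed deterministically in $\softO(m^\omega d)$ operations.
\end{theorem}

\begin{theorem}[{\cite{ZL13}; see also \cite[Thm.~7]{ZL14b}}]
\label{thm:gcd}
For a matrix in $\K[x]^{m\times 2m}$ of degree at most $d$ and of any rank, a
column basis of degree at most $d$ can be computed deterministically in
$\softO(m^\omega d)$ operations.
\end{theorem}

As with a gcd of many polynomials, more columns are handled by repetition. The
first item below is already in \cite{ZL13}; we derive it to show that the case
$m\times 2m$ suffices.

\begin{lemma}
\label{lem:tools}
Let $F\in\K[x]^{m\times n}$ have degree at most $d$, with $m\le n$. In
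$\softO(m^{\omega-1}nd)$ operations one can deterministically compute
\begin{enumerate}
  \item[(i)] a column basis of $F$ of degree at most $d$;
  \item[(ii)] the Popov form of $F\tr$, provided that $F$ has rank $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $F$ into $\lceil n/m\rceil$ blocks of at most $m$ columns, and start from
the empty basis. For each block, append it to the current basis, pad with zero
columns to width $2m$, and apply Theorem~\ref{thm:gcd}. The current basis
always has at most $m$ columns and degree at most $d$, which gives~(i). If $F$
has rank $m$, the transpose of the result is a nonsingular row basis of $F\tr$,
and Theorem~\ref{thm:square} gives~(ii).
\end{proof}

We call these procedures \textsc{ColumnBasis} and \textsc{TallPopov}. The
latter takes a matrix of full column rank and returns its Popov form, which is
square.

\section{Popov form via a rational basis}
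\label{sec:frame}

We first describe a basis of the $\K(x)$-span of the rows of $M$ which reduces
the problem to the case of full column rank.

\begin{definition}
\label{def:frame}
Let $M\in\K[x]^{m\times n}$ have rank $r\ge1$. A \emph{frame} of $M$ with
\emph{support} $\pi=(\pi_1<\dots<\pi_r)$ is a matrix
$T=[t_{kj}]\in\K(x)^{r\times n}$ whose rows have the same $\K(x)$-span as those
of $M$, and such that
\[
  T_{*,\pi}=\mathrm{Id},\qquad \deg T\le 0,\qquad
  \deg t_{kj}<0 \ \text{ whenever } j>\pi_k .
\]
\end{definition}

\begin{lemma}
\label{lem:lift}
Let $T$ be a frame of $M$ with support $\pi$. Then $M_{*,\pi}$ has full column
rank, and if $Q$ is its Popov form, then $QT$ is the Popov form of $M$.
\end{lemma}

\begin{proof}
We have $M=AT$ for some matrix $A$ over $\K(x)$, and the columns indexed by
$\pi$ show that $A=M_{*,\pi}$. Hence $M_{*,\pi}$ has rank $r$, and $Q=[q_{ik}]$
is $r\times r$. Since $Q$ and $M_{*,\pi}$ are polynomial left multiples of each
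other, so are $QT$ and $M_{*,\pi}T=M$. Thus $QT$ has polynomial entries and is
a row basis of $M$.

Fix a row $i$ and let $e=\deg q_{ii}$. As $q_{ii}$ is the pivot of its row in
$Q$, we have $\deg q_{ik}\le e$ for all $k$, with strict inequality for $k>i$.
So the entry $\sum_k q_{ik}t_{kj}$ of $QT$ has degree at most $e$. If
$j>\pi_i$, every term of this sum has degree less than $e$: for $k>i$ because
$\deg q_{ik}<e$, and for $k\le i$ because $j>\pi_k$ gives $\deg t_{kj}<0$.
Finally $(QT)_{*,\pi}=Q$. Therefore row $i$ of $QT$ has the pivot $q_{ii}$, in
column $\pi_i$, and the columns of $QT$ containing the pivots are those of $Q$.
Both conditions for the Popov form follow.
\end{proof}

\section{Computing a frame from the reversal}
\label{sec:compute}

The numerators and denominators in a frame may have large degree, but only its
first $d+1$ coefficients in $y$ will be needed. Algorithm~\ref{algo:frame}
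finds them for a matrix of full row rank. Its Step~3 computes the quotient
$C^{-1}F$ by the usual method for fast division (see for instance
\cite[Sec.~3.1]{NV17}).

\algobox{
\begin{algorithm}[\textsc{Frame}]
\label{algo:frame}\leavevmode

\emph{Input:} $N\in\K[x]^{r\times n}$ of rank $r\ge 1$, and a bound
$d\ge\deg N$.

\emph{Output:} $(\pi,\ T\bmod y^{d+1})$, where $T$ is a frame of $N$ with
support $\pi$.

\begin{enumerate}
  \item $F\leftarrow y^dN\in\K[y]^{r\times n}$
  \item $C\leftarrow\textsc{TallPopov}(F\tr)\tr$, computed over $\K[y]$
  \item $X\leftarrow\mathrm{diag}(x^{c_1},\dots,x^{c_r})$, where $c_i$ is the
    degree in $y$ of $C_{ii}$

    $S\leftarrow y^d\cdot\bigl((XC)^{-1}XN \bmod x^{d+1}\bigr)
    \in\K[y]^{r\times n}$
  \item $S_0\leftarrow$ the value of $S$ at $y=0$

    $\pi\leftarrow$ the indices, in increasing order, of the columns of $S_0$
    which are not in the span of the columns on their right
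  \item Return $(\pi,\ S_{*,\pi}^{-1}S \bmod y^{d+1})$
\end{enumerate}
\end{algorithm}}

\begin{proposition}
\label{prop:frame}
Algorithm~\ref{algo:frame} returns the stated output within
$\softO(r^{\omega-1}nd)$ operations.
\end{proposition}

\begin{proof}
The matrix $C$ is a nonsingular column basis of $F$ over $\K[y]$. So $C^{-1}F$
has entries in $\K[y]$, and $C=FV$ for some matrix $V$ over $\K[y]$.

We first check that $S=C^{-1}F$. Since $C\tr$ is in Popov form over $\K[y]$,
the entry $C_{ii}$ is monic in $y$ and the other entries of row $i$ of $C$ have
degree less than $c_i$ in $y$. Hence $XC$ is a matrix over $\K[x]$ with
constant term $\mathrm{Id}$. Now consider the identity
\[
  (XC)^{-1}XN = x^d\,C^{-1}F .
\]
The left side is a power series in $x$, and the right side is a Laurent
polynomial in $x$ with no exponent above $d$. Both sides are therefore
polynomial of degree at most $d$, and the truncation at Step~3 loses nothing.

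It follows that $SV=C^{-1}FV=\mathrm{Id}$. Setting $y=0$ shows that $S_0$ has
rank $r$. So $\pi$ has $r$ entries and $(S_0)_{*,\pi}$ is invertible. The
rational matrix $T=S_{*,\pi}^{-1}S$ is then a power series in $y$, with
constant term $T_0=(S_0)_{*,\pi}^{-1}S_0$. By the choice of $\pi$, column $j$
of $S_0$ is a combination of the columns $\pi_k$ with $\pi_k\ge j$. In other
words, the entry $(k,j)$ of $T_0$ vanishes when $j>\pi_k$. Moreover
$T_{*,\pi}=\mathrm{Id}$, and $T=y^dS_{*,\pi}^{-1}C^{-1}N$ has the same row span
over $\K(x)$ as $N$. Thus $T$ is a frame of $N$ with support $\pi$.

As for the cost, Step~1 only reverses the order of the coefficients, and $F$
has degree at most $d$ in $y$. Step~2 is covered by Lemma~\ref{lem:tools}, and
it gives $c_i\le d$. Steps~3 to~5 are standard arithmetic, Step~4 being a
column rank profile with the columns taken in reverse order.
\end{proof}

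\section{Popov form of a matrix of any rank}
\label{sec:popov}

Lemma~\ref{lem:lift} holds in any rank, and a frame depends only on the
$\K(x)$-span of the rows. It is therefore enough to apply \textsc{Frame} to a
maximal set of independent rows of $M$. The first two steps of
Algorithm~\ref{algo:popov} find such a set; they can be skipped if $M$ is known
to have full row rank.

\algobox{
\begin{algorithm}[\textsc{PopovViaReversal}]
\label{algo:popov}\leavevmode

\emph{Input:} a nonzero $M\in\K[x]^{m\times n}$ with $m\le n$, and a bound
$d\ge\deg M$.

\emph{Output:} the row basis of $M$ in Popov form.

\begin{enumerate}
  \item $B\leftarrow\textsc{ColumnBasis}(M)$
  \item $I\leftarrow$ the support returned by $\textsc{Frame}(B\tr,d)$
  \item $(\pi,\tilde T)\leftarrow\textsc{Frame}(M_{I,*},d)$
  \item $Q\leftarrow\textsc{TallPopov}(M_{*,\pi})$
  \item Return $Q\tilde T$ with all negative powers of $x$ deleted
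\end{enumerate}
\end{algorithm}}

\begin{proof}[Proof of Theorem~\ref{thm:popov}]
The Popov form of the zero matrix is empty, so let $M$ have rank $r\ge 1$ and
run Algorithm~\ref{algo:popov}. The matrix $B\tr$ is $r\times m$, of rank $r$
and degree at most $d$. By the first assertion of Lemma~\ref{lem:lift} applied
to $B\tr$, the matrix $B_{I,*}$ is nonsingular. It is a right multiple of
$M_{I,*}$, so the $r$ rows of $M_{I,*}$ are independent and have the same
$\K(x)$-span as the rows of $M$.

Hence $\tilde T=T\bmod y^{d+1}$ for a frame $T$ of $M$ with support $\pi$. By
Lemma~\ref{lem:lift}, the call at Step~4 is valid and the polynomial matrix
$QT$ is the Popov form of $M$. Since $\deg Q\le d$ and
$\deg(\tilde T-T)\le-d-1$, the difference $Q\tilde T-QT$ has negative degree.
Step~5 thus returns $QT$.

Step~1 costs $\softO(m^{\omega-1}nd)$ operations. Steps~2 and~4 cost
$\softO(r^{\omega-1}md)$, by Proposition~\ref{prop:frame} and
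Lemma~\ref{lem:tools}. Step~3 costs $\softO(r^{\omega-1}nd)$, and so does
Step~5, which amounts to multiplying the polynomial matrices $Q$ and
$x^d\tilde T$ of degree at most $d$. The bound follows from $r\le m\le n$.
\end{proof}

As an illustration, take $d=2$ and
\[
  M=\begin{bmatrix} x & 1 & 0\\ x^2+1 & 2x & 1\end{bmatrix},
  \qquad
  y^2M=CS=\begin{bmatrix} y & 0\\ 1 & y\end{bmatrix}
          \begin{bmatrix} 1 & y & 0\\ y & 1 & y\end{bmatrix}.
\]
Both rows of $M$ have their pivot in the first column, while the constant term
of $S$ gives $\pi=(1,2)$. Then
\[
  Q\tilde T=\begin{bmatrix} x & 1\\ 1 & x\end{bmatrix}
            \begin{bmatrix} 1 & 0 & -y^2\\ 0 & 1 & y\end{bmatrix}
           =\begin{bmatrix} x & 1 & 0\\ 1 & x & 1-y^2\end{bmatrix},
\]
and deleting the term $-y^2$ leaves the Popov form of $M$.

Only Step~1 uses the assumption $m\le n$, and it is the only step whose cost
bound does not decrease with the rank. It can be avoided by means of the
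following result of Labahn, Neiger, Vu and Zhou, which refines
\cite[Sec.~11]{Zhou12} and was not needed above.

\begin{theorem}[\cite{LNVZ22}]
\label{thm:profile}
The column rank profile of a matrix in $\K[x]^{m\times n}$ of rank $r\ge1$ and
degree at most $d$ can be computed deterministically in
$\softO(r^{\omega-2}mnd)$ operations.
\end{theorem}

\begin{corollary}
For any $m$ and $n$, the Popov form of a matrix $M\in\K[x]^{m\times n}$ of rank
$r\ge1$ and degree at most $d$ can be computed deterministically in
$\softO(r^{\omega-2}mnd)$ operations.
\end{corollary}

\begin{proof}
Take for $I$ the column rank profile of $M\tr$, and run Steps~3 to~5. These
steps cost $\softO(r^{\omega-1}(m+n)d)$, and $r(m+n)\le 2mn$.
\end{proof}

\section{Hermite form via completion by blocks}
\label{sec:hermite}

A polynomial matrix without zero rows is in \emph{Hermite form} if it satisfies
the two conditions defining the Popov form, with the leftmost nonzero entry of
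each row in the role of the pivot. Every polynomial matrix has exactly one row
basis in Hermite form, and the columns containing these entries are given by
its column rank profile. For a nonsingular $m\times m$ matrix of degree at most
$d$, this basis can be computed deterministically in $\softO(m^\omega d)$
operations \cite[Thm.~1.2]{LNZ17}.

The proof below completes a matrix with rows of large degree, an idea from
\cite[Secs.~3 and~6]{NRS18}. There it is set aside as too costly for the
Hermite form. It meets the target cost when it is applied to $m$ extra columns
at a time, with added rows of degree $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:hermite}]
By the definition of $\delta$, all entries and all $m\times m$ minors of $M$
have degree less than $\delta$. Theorem~\ref{thm:profile} gives the column rank
profile $J$ of $M$ in $\softO(m^{\omega-1}n\delta)$ operations.

Let $H=UM$ be the Hermite form of $M$, where $U$ is invertible over $\K[x]$.
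Then $H=H_{*,J}\,(M_{*,J}^{-1}M)$. Put $\Delta=\deg\det M_{*,J}$, which is also
$\deg\det H_{*,J}$. The matrix $H_{*,J}$ is triangular and the degree of each
of its columns is attained on the diagonal, so $\deg H_{*,J}\le\Delta$. By
Cramer's rule, each nonzero entry of $M_{*,J}^{-1}M$ is, up to sign, an
$m\times m$ minor of $M$ divided by $\det M_{*,J}$; its degree is thus less
than $\delta-\Delta$. Hence $\deg H<\delta$.

Split the indices outside $J$ into $\lceil (n-m)/m\rceil\le n/m$ blocks of size
at most $m$. For each block $L$,
\[
  \begin{bmatrix} U & 0\\ 0 & \mathrm{Id}\end{bmatrix}
  \begin{bmatrix} M_{*,J} & M_{*,L}\\ 0 & x^\delta\,\mathrm{Id}\end{bmatrix}
  =
  \begin{bmatrix} H_{*,J} & H_{*,L}\\ 0 & x^\delta\,\mathrm{Id}\end{bmatrix}.
\]
The right side is in Hermite form because $\deg H_{*,L}<\delta$. It is
therefore the Hermite form of the second factor on the left, a known
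nonsingular matrix of dimension at most $2m$ and degree $\delta$. One call to
the nonsingular algorithm per block thus yields all columns of $H$, for a total
of $\softO(m^{\omega-1}n\delta)$ operations.
\end{proof}

\end{document}
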